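\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\nm}{\mathrel{|\!\sim}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cond}[2]{\langle #1,#2\rangle}

\title{Applying System W Twice: Least Ranking Functions for Completed Conditional Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
System~W completes a conditional knowledge base to a larger set of conditionals, which is again a knowledge base. We study what happens when such a completion is completed once more, for finite consistent propositional knowledge bases. Composing system~Z, skeptical c-inference and system~W in any order yields exactly five operators. Each of the two additional ones is induced by the least ranking function that accepts a completion. We determine their complexity, measured in the size of the original knowledge base and the query. Applying system~W twice, which gives the rational extension of the multipreference closure, is PSPACE-complete, even for Horn knowledge bases and queries. For $n$ arbitrary conditionals, the underlying ranks are PSPACE-hard to approximate within a factor of $2^{n^{1-\varepsilon}}$. With a bounded number of tolerance layers, the inference problem is $\Theta_3^p$-complete. Applying system~W or system~Z to the skeptical c-inferences is EXPTIME-complete for arbitrary conditionals, and hence provably intractable.
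\end{abstract}

\section{Introduction}
\label{sec_intro}

A set $\R$ of conditionals ``\emph{if $A$, then usually $B$}'' lists only a few of the defeasible beliefs of an agent, and an inference method has to supply the others. System~Z \cite{Pearl90,GP96} does so with the least ranking function that accepts $\R$. Skeptical c-inference \cite{BEKK18} uses all c-representations \cite{KI01} of $\R$, that is, all ranking models that add up penalties for falsified conditionals. Komo and Beierle \cite{KB20} introduced system~W, which extends both methods as well as structural inference \cite{KIE14}. It rests on a partial order on worlds, the preferred structure, and they showed that in general no ranking function induces it. Haldimann and Beierle later proved that system~W satisfies syntax splitting \cite{HB22a} and coincides with the multipreference closure of Giordano and Gliozzi \cite{GG21,HB22b}.

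Each of these methods turns a set of conditionals into a set of conditionals, so its output can serve as input. This suggests a question: \emph{what does system~W infer from a knowledge base that has already been completed, by system~W itself or by one of the methods it extends, and how hard is it to find out?} The completion by system~Z turns out to be left unchanged. The other completions may grow, and system~W then behaves like a single ranking function, namely the least one that accepts all conclusions of the first round. We are therefore also asking for the price of turning system~W or c-inference into a ranking function by the minimality principle behind system~Z.

The construction of this ranking function is known. Lehmann and Magidor \cite{LM92} obtain the rational closure of a preferential relation by letting all states sink as low as possible; see also \cite{BP98}. Closest to the present paper, Giordano and Gliozzi \cite{GG21} apply it to the multipreference closure and show that the resulting rational extension is incomparable with the lexicographic closure. We are not aware of a complexity analysis of that extension, or of any study of its counterpart for c-inference. The entailment relations classified by Eiter and Lukasiewicz \cite{EL00} all lie in $\Pi_2^p$, and so does one round of each method above. For system~W and c-inference, the second round is much harder under the usual complexity assumptions, and it tells the two methods apart.

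For finite consistent propositional knowledge bases, we obtain the following results. The input is always the original knowledge base together with a query.

\begin{itemize}
\item System~Z, skeptical c-inference and system~W generate exactly five operators under composition. A second application of system~W can add conclusions, but a third one cannot.

\item Inference by two applications of system~W is PSPACE-complete. This holds even for Horn knowledge bases and queries, where system~Z takes polynomial time.

\item For $n$ arbitrary conditionals and fixed $0<\varepsilon<1$, approximating the least ranking function that accepts all system~W inferences within a factor of $2^{n^{1-\varepsilon}}$ is PSPACE-hard. A factor of $2^n$ is trivial.

\item For arbitrary conditionals and a fixed bound on the number of tolerance layers, inference by two applications of system~W is $\Theta_3^p$-complete. So is system~W applied to structural inference, without any such bound.

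\item For arbitrary conditionals, system~W applied to skeptical c-inference is EXPTIME-complete.
\end{itemize}

Section~\ref{sec_prelim} fixes notation. Section~\ref{sec_completion} describes completions and their compositions. Section~\ref{sec_ww} treats the second application of system~W, and Section~\ref{sec_wc} treats its application to c-inference. Section~\ref{sec_concl} closes with open questions.

\section{Conditionals, System Z, c-Inference, and System W}
\label{sec_prelim}

Let $\Sigma$ be a finite propositional alphabet, $\Omega$ its set of worlds, and $\Omega_A$ the set of models of a formula $A$. We write $AB$ for $A\wedge B$ and $\ol{A}$ for $\neg A$. A \emph{conditional} $r=(B|A)$ is \emph{verified} by the worlds in $V_r=\Omega_{AB}$ and \emph{falsified} by those in $F_r=\Omega_{A\ol{B}}$. For mutually exclusive formulas $V,F$, we abbreviate $(V\,|\,V\vee F)$ by $\cond{V}{F}$. We use the same notation for disjoint sets of worlds, each represented by one fixed formula. A conditional is \emph{Horn} if its antecedent is a possibly empty conjunction of atoms and its consequent is a literal. A \emph{knowledge base} is a finite set of conditionals.

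A \emph{ranking function} (OCF) is a map $\kappa:\Omega\to\mathbb{N}_0$ that attains the value $0$. We put $\kappa(U)=\min_{\omega\in U}\kappa(\omega)$, with $\kappa(\emptyset)=\infty$, and $\kappa(A)=\kappa(\Omega_A)$. The OCF $\kappa$ \emph{accepts} $r$ if $\kappa(V_r)<\kappa(F_r)$. We write $A\nm^\kappa B$ if $A$ is unsatisfiable or $\kappa$ accepts $(B|A)$. A knowledge base is \emph{consistent} if some OCF accepts all its members. Throughout, $\R$ is consistent and $n=|\R|$.

A set of conditionals \emph{tolerates} $r$ if some world in $V_r$ falsifies none of its members. In the ordered partition $\mathit{OP}(\R)=(\R_0,\ldots,\R_k)$, the \emph{layer} $\R_j$ consists of all members of $\R\setminus(\R_0\cup\dots\cup\R_{j-1})$ that this set tolerates. Thus, two conditionals of $\R$ with the same verifying worlds lie in the same layer. The partition can be computed with polynomially many satisfiability tests. Let $\xi(\omega)$ be the set of conditionals of $\R$ that $\omega$ falsifies, and let $\xi^j(\omega)=\xi(\omega)\cap\R_j$.

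\begin{definition}[system Z \cite{Pearl90}]
Let $\kappa^Z_\R(\omega)=0$ if $\xi(\omega)=\emptyset$, and $\kappa^Z_\R(\omega)=1+\max\{j\mid\xi^j(\omega)\neq\emptyset\}$ otherwise. The relation $\nm^Z_\R$ is the one induced by $\kappa^Z_\R$.
\end{definition}

The OCF $\kappa^Z_\R$ accepts $\R$, and $\kappa^Z_\R\leq\kappa$ holds pointwise for every OCF $\kappa$ that accepts $\R$ \cite{Pearl90,GP96}. System~Z inference is in $\Delta_2^p$, and it takes polynomial time for Horn knowledge bases and queries \cite{EL00}.

\begin{definition}[c-inference \cite{KI01,BEKK18}]
A \emph{c-representation} of $\R$ is an OCF that accepts $\R$ and has the form $\kappa_\eta(\omega)=\sum_{r\in\xi(\omega)}\eta(r)$ with \emph{impacts} $\eta:\R\to\mathbb{N}_0$. We write $A\nm^c_\R B$ if $A\nm^\kappa B$ for all c-representations $\kappa$ of $\R$.
\end{definition}

Every consistent knowledge base has a c-representation \cite{KI01}.

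\begin{definition}[system W \cite{KB20}, structural inference \cite{KIE14}]
The \emph{preferred structure} is given by
\[
\omega<^\w_\R\omega' \quad\text{iff}\quad \text{for some } j,\ \ \xi^j(\omega)\subsetneq\xi^j(\omega') \text{ and } \xi^i(\omega)=\xi^i(\omega') \text{ for all } i>j .
\]
Further, $\omega<^\sigma_\R\omega'$ iff $\xi(\omega)\subsetneq\xi(\omega')$. For $x\in\{\w,\sigma\}$, we write $A\nm^x_\R B$ if for each $\omega'\in\Omega_{A\ol{B}}$ there is an $\omega\in\Omega_{AB}$ with $\omega<^x_\R\omega'$.
\end{definition}

Both relations on worlds are strict partial orders. The four \emph{modes} $x\in\{Z,\sigma,c,\w\}$ have a common description. For $U\subseteq\Omega$, let $\mu^\sigma(U)$ and $\mu^\w(U)$ be the sets of minimal elements of $U$ in the respective order. Let $\mu^Z(U)$ contain the worlds of least $\kappa^Z_\R$-rank in $U$, and let $\mu^c(U)$ contain the worlds that have least rank in $U$ for at least one c-representation. In each mode, $\mu^x(U)$ is nonempty if $U$ is, and
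\begin{align}
& A\nm^x_\R B \quad\text{iff}\quad \mu^x(\Omega_A)\subseteq\Omega_B, \label{eq_mu}\\
& \mu^x(U)\cap U'\subseteq\mu^x(U') \quad\text{for all } U'\subseteq U. \label{eq_her}
\end{align}

\begin{example}[$\R_{\mathit{bird}}$ \cite{KB20}]
\label{ex_bird}
Let $p,b,f$ stand for penguin, bird and flying, and let $\R_{\mathit{bird}}$ consist of $r_1=(f|b)$, $r_2=(\ol{f}|p)$, $r_3=(\ol{f}|bp)$ and $r_4=(b|p)$. Its layers are $\{r_1\}$ and $\{r_2,r_3,r_4\}$, and Table~\ref{tab_bird} lists the sets $\xi(\omega)$. System~W infers $\ol{f}$ from $p\ol{b}$, which system~Z does not. It does not infer $b$ from $pf$, since $pbf$ and $p\ol{b}f$ are incomparable.
\end{example}

\begin{table}[tb]
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{lcccccccc}
\toprule
$\omega$ & $pbf$ & $pb\ol{f}$ & $p\ol{b}f$ & $p\ol{b}\,\ol{f}$ & $\ol{p}bf$ & $\ol{p}b\ol{f}$ & $\ol{p}\ol{b}f$ & $\ol{p}\ol{b}\,\ol{f}$\\
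\midrule
$\xi(\omega)$ & $r_2,r_3$ & $r_1$ & $r_2,r_4$ & $r_4$ & -- & $r_1$ & -- & --\\
\midrule
$\kappa^Z=\rho^c$ & 2&1&2&2&0&1&0&0\\
$\rho^\w$ & 2&1&3&2&0&1&0&0\\
\bottomrule
\end{tabular}
\medskip
\caption{Falsified conditionals for $\R_{\mathit{bird}}$, and the ranks discussed in Example~\ref{ex_bird2}.}
\label{tab_bird}
\end{table}

\section{Completed Knowledge Bases}
\label{sec_completion}

To apply an inference method a second time, we collect its conclusions in a knowledge base.

\begin{definition}[completion, $\nm^{x*}_\R$]
For a mode $x$, the \emph{$x$-completion} of $\R$ is
\[
\K^x(\R)=\{\cond{V}{F}\mid V,F\subseteq\Omega \text{ disjoint},\ V\neq\emptyset,\ \mu^x(V\cup F)\subseteq V\}.
\]
We write $A\nm^{x*}_\R B$ if $B$ is a system~W inference from $A$ in the context of $\K^x(\R)$.
\end{definition}

By \eqref{eq_mu}, the completion contains, up to equivalence, exactly the $x$-inferences with a satisfiable premise. Its consistency is part of the next lemma, which is the sinking construction of \cite{LM92} in our notation. Put
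\[
U_0=\Omega,\qquad U_{j+1}=U_j\setminus\mu^x(U_j),\qquad \rho^x(\omega)=j \ \text{ iff } \ \omega\in\mu^x(U_j).
\]

\begin{lemma}
\label{lem_least}
The OCF $\rho^x$ is the pointwise least OCF that accepts $\K^x(\R)$. Hence it is the system~Z ranking function of $\K^x(\R)$.
\end{lemma}

\begin{proof}
Let $\cond{V}{F}\in\K^x(\R)$ and $j=\rho^x(V\cup F)$. Then $V\cup F\subseteq U_j$. By \eqref{eq_her}, the worlds of rank $j$ in $V\cup F$ belong to $\mu^x(V\cup F)\subseteq V$. So $\rho^x(V)<\rho^x(F)$.

If $\kappa$ accepts $\K^x(\R)$ and $U_j\neq\emptyset$, then $\kappa$ accepts $\cond{\mu^x(U_j)}{U_{j+1}}$, and so $\kappa(U_j)<\kappa(U_{j+1})$. Thus $\kappa(U_j)\geq j$ for all $j$, which means $\kappa\geq\rho^x$.
\qed
\end{proof}

\begin{lemma}
\label{lem_rho}
Let $\omega\in\Omega$ and $j\geq0$.
\begin{itemize}
\item[(i)] $\rho^Z=\kappa^Z_\R$.
\item[(ii)] For $x\in\{\sigma,\w\}$, we have $\rho^x(\omega)\geq j$ iff there is a $<^x_\R$-chain of $j$ worlds strictly below $\omega$.
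\item[(iii)] We have $\rho^c(\omega)\leq j$ iff there is a c-representation $\kappa$ such that $\rho^c(\omega')<j$ for all $\omega'$ with $\kappa(\omega')<\kappa(\omega)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The OCF $\kappa^Z_\R$ accepts $\K^Z(\R)$, and $\rho^Z$ accepts $\R$. Minimality gives both inequalities.

(ii) This follows by induction, as $\omega\in U_{j+1}$ iff $U_j$ contains both $\omega$ and a world below it.

(iii) If $\rho^c(\omega)=i\leq j$, take a c-representation for which $\omega$ has least rank in $U_i$. All worlds of smaller rank lie outside $U_i$. Conversely, let $\kappa$ be as stated. Either $\omega\notin U_j$, or $\omega$ has least $\kappa$-rank in $U_j$. In both cases $\rho^c(\omega)\leq j$.
\qed
\end{proof}

On a completed knowledge base, the difference between system~W and system~Z disappears, and c-inference adds nothing.

\begin{proposition}[inference from a completion]
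\label{prop_second}
Let $\K=\K^x(\R)$.
\begin{itemize}
\item[(i)] For $x\in\{Z,\sigma,c,\w\}$, the relations $\nm^\w_\K$, $\nm^Z_\K$ and $\nm^{\rho^x}$ coincide.
\item[(ii)] For $x\in\{Z,c,\w\}$, we have $\K^c(\K)=\K$.
\end{itemize}
\end{proposition}

\begin{proof}
The definition of each mode shows that
\begin{equation}
\label{eq_shrink}
\cond{V}{F}\in\K \text{ and } \omega\in F \quad\text{imply}\quad \cond{V}{\{\omega\}}\in\K .
\end{equation}

(i) By Lemma~\ref{lem_least}, $\rho^x=\kappa^Z_\K$. So $\rho^x(\omega)<\rho^x(\omega')$ implies $\omega<^\w_\K\omega'$, and it remains to show that distinct worlds $\omega,\omega'$ of the same rank $j$ are incomparable. If $j=0$, neither falsifies anything. Otherwise, $j-1$ is the highest layer of $\K$ in which they falsify a conditional. Let $\omega$ falsify $\cond{V}{F}$ in this layer. By \eqref{eq_shrink}, $\cond{V}{\{\omega\}}$ belongs to $\K$. It lies in the same layer, and $\omega'$ does not falsify it. Hence $\omega\not<^\w_\K\omega'$, and the other direction is symmetric.

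(ii) Clearly $\K\subseteq\K^c(\K)$. Let $N$ be the set of worlds that falsify nothing in $\R$. In all three modes $\mu^x(\Omega)=N$, so $\cond{N}{\{\omega\}}\in\K$ for all $\omega\notin N$ by \eqref{eq_shrink}. Consequently, every OCF $\kappa$ that accepts $\K$ and vanishes on $N$ is a c-representation of $\K$: give impact $\kappa(\omega)$ to $\cond{N}{\{\omega\}}$ and impact $0$ to all other conditionals.

Let $\cond{V}{F}\notin\K$ with $V\neq\emptyset$. Put $U=V\cup F$ and choose $\omega\in F\cap\mu^x(U)$. It suffices to find an OCF $\kappa$ as above with $\kappa(\omega)=\kappa(U)$. For $x=Z$, take $\kappa^Z_\R$. For $x=c$, take a c-representation of $\R$ that witnesses $\omega\in\mu^c(U)$. For $x=\w$, let $D$ consist of $\omega$ and all worlds below it, and put $\kappa=\rho^\w$ on $D$ and $\kappa=\rho^\w+\rho^\w(\omega)$ outside $D$. As $D$ is downward closed, $\kappa$ strictly increases along $<^\w_\R$, and so it accepts $\K$. It vanishes on $N$ because $N\subseteq D$ or $\rho^\w(\omega)=0$. Finally, $U\cap D=\{\omega\}$ gives $\kappa(\omega)=\kappa(U)$.
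\qed
\end{proof}

In particular, for satisfiable $A$,
\begin{equation}
\label{eq_star}
A\nm^{x*}_\R B \quad\text{iff}\quad \rho^x(AB)<\rho^x(A\ol{B}).
\end{equation}
By Lemma~\ref{lem_rho}(ii) and \cite{HB22b}, $\nm^{\w*}_\R$ is the rational extension considered in \cite{GG21}.

\begin{example}[$\R_{\mathit{bird}}$, cont.]
\label{ex_bird2}
Table~\ref{tab_bird} shows $\rho^\w$. The second application of system~W yields the new conclusion $pf\nm^{\w*}b$: flying penguins are usually birds. The impacts $(1,0,2,2)$ make $\kappa^Z$ a c-representation, so $\rho^c\leq\kappa^Z$. Since $\rho^c$ accepts $\R_{\mathit{bird}}$, equality holds.
\end{example}

Let $\mathsf{Z},\mathsf{C},\mathsf{W}$ denote the operators $\K^Z,\K^c,\K^\w$ on consistent knowledge bases, composed from right to left.

\begin{proposition}[five operators]
\label{prop_five}
Every nonempty composition of $\mathsf{Z},\mathsf{C},\mathsf{W}$ equals exactly one of $\mathsf{Z}$, $\mathsf{C}$, $\mathsf{W}$, $\mathsf{WW}$ and $\mathsf{WC}$.
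\end{proposition}

\begin{proof}
Proposition~\ref{prop_second} gives $\mathsf{CX}=\mathsf{X}$ and $\mathsf{WX}=\mathsf{ZX}$ for $\mathsf{X}\in\{\mathsf{Z},\mathsf{C},\mathsf{W}\}$, and Lemma~\ref{lem_rho}(i) gives $\mathsf{ZZ}=\mathsf{Z}$. So all three operators fix every output of $\mathsf{Z}$, including those of $\mathsf{WW}=\mathsf{ZW}$ and $\mathsf{WC}=\mathsf{ZC}$. Hence no further operators arise.

By Examples~\ref{ex_bird} and~\ref{ex_bird2}, the outputs on $\R_{\mathit{bird}}$ satisfy $\mathsf{C}\subseteq\mathsf{WC}=\mathsf{Z}\subsetneq\mathsf{W}\subsetneq\mathsf{WW}$. To separate $\mathsf{Z}$, $\mathsf{C}$ and $\mathsf{WC}$, consider $\{(a|\top),(b|\top),(d|\top)\}$. Its c-representations are given by all positive impacts, so $\rho^c$ counts the false atoms, while $\kappa^Z$ has only the values $0$ and $1$. The conditional $\cond{\ol{a}bd}{\ol{a}\ol{b}d}$ is obtained by $\mathsf{C}$ and $\mathsf{WC}$, but not by $\mathsf{Z}$. The conditional $\cond{\ol{a}bd}{a\ol{b}\,\ol{d}}$ is obtained by $\mathsf{WC}$, but not by $\mathsf{C}$, as the impacts $(3,1,1)$ show.
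\qed
\end{proof}

\section{System W Applied Twice}
\label{sec_ww}

By \emph{deciding $\nm^{x*}$} we mean deciding $A\nm^{x*}_\R B$ on input $\R,A,B$. The completion is not part of the input.

For $U\subseteq\Omega$, let $\hgt(U)$ be the largest number of worlds in a $<^\w_\R$-chain within $U$. Then $\rho^\w(\omega)=\hgt(\{\omega'\mid\omega'<^\w_\R\omega\})$. The source of hardness is that each layer contributes both a maximum and a sum to this number.

\begin{lemma}
\label{lem_maxsum}
Suppose that all worlds in $U$ agree on $\xi^i$ for all $i>j$. For $X\subseteq\R_j$, let $U[X]=\{\omega\in U\mid\xi^j(\omega)=X\}$. Then
\[
\hgt(U)=\max_{X_1\subsetneq\dots\subsetneq X_s\subseteq\R_j}\ \sum_{l=1}^s\hgt(U[X_l]).
\]
\end{lemma}

\begin{proof}
For $X\neq Y$, a world in $U[X]$ is below a world in $U[Y]$ iff $X\subsetneq Y$. So the chains in $U$ are exactly the unions of chains in $U[X_1],\ldots,U[X_s]$ with $X_1\subsetneq\dots\subsetneq X_s$.
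\qed
\end{proof}

Maxima can simulate existential quantifiers and sums can simulate universal ones. In the Horn case we use the familiar encoding of a variable by two atoms, which leaves unwanted worlds where a variable has no value. We cancel their contribution by comparing two copies of the same structure.

\begin{proposition}[system W applied twice is PSPACE-complete]
\label{prop_pspace}
Deciding $\nm^{\w*}$ is PSPACE-complete. It remains so if the query $(B|A)$ and all conditionals of $\R$ are Horn.
\end{proposition}

\begin{proof}
\emph{Membership.} Compute $\mathit{OP}(\R)$. To verify $\rho^\w(\omega)\geq j$, guess a descending chain one world at a time and count its length in binary. By Savitch's theorem, $\rho^\w(\omega)$ is computable in polynomial space. Now evaluate \eqref{eq_star} by running through all worlds.

\smallskip
\emph{The knowledge base.} Let $\Psi=Q_1x_1\cdots Q_tx_t\,\varphi$ be a quantified Boolean formula with $t\geq1$, where $\varphi$ is in conjunctive normal form and no clause contains complementary literals. We add an index $0$, which counts as existential. Going through $i=t,t-1,\ldots,0$, we hand out the numbers $0,1,2,\ldots$ in order. An existential index receives one number $\ell(i,0)=\ell(i,1)$, and a universal index receives two, $\ell(i,0)$ and $\ell(i,1)=\ell(i,0)+1$. Let $k=\ell(0,0)+2$.

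The atoms are $u$, $e_1,\ldots,e_k$, $d_1,\ldots,d_t$, and $x_i^0,x_i^1$ for $0\leq i\leq t$. Put $E_j=e_1\cdots e_j$, with $E_0=\top$. For a clause $\gamma$, let $N_\gamma$ be the conjunction of the atoms $x_i^0$ with $x_i\in\gamma$ and the atoms $x_i^1$ with $\ol{x_i}\in\gamma$. The knowledge base $\R$ consists of
\[
s_j=(\ol{e_{j+1}}\,|\,E_j)\quad(0\leq j<k),\qquad
r_i^b=(x_i^b\,|\,E_{\ell(i,b)})\quad(0\leq i\leq t,\ b\in\{0,1\}),
\]
together with the following \emph{constraints}:
\begin{align*}
&(\ol{x_i^1}\,|\,E_k\,x_i^0) && (0\leq i\leq t),\\
&(d_i\,|\,E_k\,x_i^b),\quad(\ol{u}\,|\,E_k\,x_i^b) && (1\leq i\leq t,\ b\in\{0,1\}),\\
&(\ol{x_0^1}\,|\,E_k\,d_1\cdots d_t\,N_\gamma) && (\gamma\text{ a clause of }\varphi).
\end{align*}

\emph{The layers.} For $j<k$, let $\R_j$ consist of $s_j$ and the $r_i^b$ with $\ell(i,b)=j$, and let $\R_k$ be the set of constraints. We check that this is $\mathit{OP}(\R)$, which also shows consistency. A world verifying a member of $\R_j$ satisfies $E_j$ and falsifies $s_0,\ldots,s_{j-1}$, so no member of $\R_j$ is tolerated earlier. For $j<k$, the world in which only $e_{j+1}$ is false verifies all of $\R_j$ and falsifies nothing in a later layer. Given a constraint, make all $e_j$, all $d_i$ and the atoms of its antecedent true, and all other atoms false. Then $u$ and $x_0^1$ are false, and this world verifies the constraint and falsifies no constraint.

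\smallskip
\emph{The preferred structure.} Let $L=\Omega\setminus\Omega_{E_k}$, and let $G$ be the set of models of $E_k$ that falsify no constraint. Since $\R_{k-1}=\{s_{k-1}\}$, all of $L$ is below all of $G$, and all of $G$ is below all remaining worlds. Thus
\begin{equation}
\label{eq_offset}
\rho^\w(\omega)=\hgt(L)+\hgt(\{\omega'\in G\mid\omega'<^\w_\R\omega\})\qquad\text{for }\omega\in G.
\end{equation}
A world in $G$ gives each index $i$ a \emph{state} $a_i$, which is $b$ if $x_i^b$ is true, and $*$ if both $x_i^0$ and $x_i^1$ are false. It falsifies all $s_j$, and it falsifies $r_i^b$ iff $a_i\neq b$. The constraints exclude the vectors $(a_0,\ldots,a_t)$ in which $a_0=1$ and $(a_1,\ldots,a_t)\in\{0,1\}^t$ falsifies $\varphi$. Every other vector occurs: make $u$ false, and make $d_i$ true iff $a_i\neq *$.

For $b\in\{0,1\}$ and $\alpha\in\{0,1,*\}^i$, let $H_b(\alpha)$ be the value of $\hgt$ on the set of worlds in $G$ whose state vector begins with $b\alpha$. For $i=t$, we have $H_0(\alpha)=1$, and $H_1(\alpha)$ is $0$ if $\alpha$ is a total assignment falsifying $\varphi$ and $1$ otherwise. For $i<t$, we apply Lemma~\ref{lem_maxsum} once at an existential index and twice at a universal one, and get
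\[
H_b(\alpha)=
\begin{cases}
\max\{H_b(\alpha0),H_b(\alpha1)\}+H_b(\alpha{*}) & \text{if } Q_{i+1}=\exists,\\
H_b(\alpha0)+H_b(\alpha1)+H_b(\alpha{*}) & \text{if } Q_{i+1}=\forall.
\end{cases}
\]
It follows that $H_0(\alpha)$ depends only on the length of $\alpha$, that $H_1\leq H_0$, and that equality holds whenever $\alpha$ contains $*$. So equality holds at $\alpha\in\{0,1\}^i$ iff it holds at one of $\alpha0,\alpha1$ in the existential case, and at both in the universal case. By backward induction, the values $h_0,h_1$ of $H_0,H_1$ at the empty sequence satisfy $h_1=h_0$ if $\Psi$ is true, and $h_1<h_0$ otherwise.

\smallskip
\emph{The query.} Let $A=E_k\,u$ and $B=x_0^1$. The models of $A$ in $G$ realize exactly the three state vectors $(a_0,*,\ldots,*)$. Let $\omega_b$ be such a model with $a_0=b\in\{0,1\}$. The models of $A$ with $a_0=*$ and those outside $G$ lie above both $\omega_0$ and $\omega_1$. Hence $\rho^\w(AB)=\rho^\w(\omega_1)$ and $\rho^\w(A\ol{B})=\rho^\w(\omega_0)$. The worlds of $G$ below $\omega_b$ are those with $a_0=b$ and a state vector different from that of $\omega_b$. So \eqref{eq_offset} gives $\rho^\w(\omega_b)=\hgt(L)+h_b-1$. Therefore $A\nm^{\w*}_\R B$ iff $\Psi$ is false.
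\qed
\end{proof}

One might settle for a ranking function that accepts all system~W inferences and is only roughly minimal. We have $\rho^\w(\omega)=0$ if $\xi(\omega)=\emptyset$, and $1\leq\rho^\w(\omega)<2^n$ otherwise, so $\rho^\w$ is easy to estimate within a factor of $2^n$. Doing much better is hard, because alternating maxima and sums evaluate games against a random opponent \cite{Pap85}.

We use Shamir's theorem \cite{Sha92} in its public-coin form with perfect completeness. For every language in PSPACE there is a polynomial $\ell$ such that each input $z$ determines a game of $\ell=\ell(|z|)\geq|z|$ one-bit moves. Each move is assigned in advance either to a prover or to a fair public coin. This assignment, and whether a finished play is accepted, can be computed in polynomial time. The optimal acceptance probability is $1$ if $z$ is in the language, and at most $1/2$ otherwise.

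\begin{proposition}[least ranks are hard to approximate]
\label{prop_approx}
Fix $0<\varepsilon<1$. It is PSPACE-hard to compute, given $\R$ and $\omega$, a number $h$ with
\[
\rho^\w(\omega)\leq h\leq 2^{n^{1-\varepsilon}}\rho^\w(\omega).
\]
This holds even if $\mathit{OP}(\R)$ is supplied and each layer has at most two conditionals.
\end{proposition}

\begin{proof}
Take the game for an input $z$. We may assume that it contains a coin move. Fix an integer $\nu\geq1/\varepsilon$, play the game $s=\ell^\nu$ times in sequence, and accept if all plays are accepted. The new game has $t=s\ell$ moves, of which $a\geq s$ are coin moves. Its optimal acceptance probability $v$ is $1$ or at most $2^{-s}$.

By the Cook--Levin construction, we obtain in polynomial time a formula $\mathit{Acc}$ over $x_1,\ldots,x_t$ and auxiliary atoms such that a play is accepted iff it extends to a model of $\mathit{Acc}$. With new atoms $e_0,\ldots,e_{t+1}$, put
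\[
T_j=e_0\cdots e_{j-1}\ol{e_j}\quad(0\leq j\leq t+1),\qquad P=e_0\cdots e_{t+1}\,\mathit{Acc}.
\]
For move $i\in\{1,\ldots,t\}$ and $j=t-i$, let $\R_j$ contain $\cond{T_j}{T_{j+1}\vee Px_i}$. If the move belongs to the prover, let it also contain $\cond{T_j}{T_{j+1}\vee P\ol{x_i}}$. Let $\R_t=\{\cond{T_t}{T_{t+1}}\}$ and $\R=\R_0\cup\dots\cup\R_t$. The members of $\R_j$ are verified exactly by the models of $T_j$. These falsify exactly $\R_{j-1}$, or nothing if $j=0$. Hence $\mathit{OP}(\R)=(\R_0,\ldots,\R_t)$.

Apply Lemma~\ref{lem_maxsum} to $\Omega_P$, move by move. At a coin move, the two possible sets of falsified conditionals are nested, so the two heights are added. At a prover move they are incomparable, so the larger height is taken. A finished play contributes $1$ if it is accepted and $0$ otherwise. Therefore $\hgt(\Omega_P)=2^av$.

Let $\omega$ be a model of $T_{t+1}$. The worlds below $\omega$ are exactly those that do not satisfy $T_{t+1}$. Among them, the worlds outside $\Omega_P$ have only $t+1$ different values of $\xi$. Thus
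\[
2^av\leq\rho^\w(\omega)\leq2^av+t+1 .
\]
So $\rho^\w(\omega)\geq2^a$ if $z$ is in the language, and $\rho^\w(\omega)\leq(t+2)2^{a-s}$ otherwise. Since $n\leq2t+1$, we have $n^{1-\varepsilon}\leq3\ell^{\nu-\varepsilon}=o(s)$. Hence $(t+2)2^{n^{1-\varepsilon}}<2^s$ for all but finitely many $z$, and then $z$ is in the language iff $h\geq2^a$.
\qed
\end{proof}

Consider any method that assigns to each $\R$ an OCF accepting all its system~W inferences, and whose ranks can be evaluated in polynomial time from $\mathit{OP}(\R)$. By Lemma~\ref{lem_least} and Proposition~\ref{prop_approx}, it sometimes exceeds the least possible rank by more than a factor of $2^{n^{1-\varepsilon}}$, unless $\mathrm{P}=\mathrm{PSPACE}$.

Both reductions use many layers. With boundedly many, the problem returns to the polynomial hierarchy. Recall that $\Theta_3^p$ is polynomial time with logarithmically many queries to a $\Sigma_2^p$ oracle. By Lukasiewicz and Malizia \cite{LuM17}, the following problem is $\Theta_3^p$-complete: given two lists of quantified Boolean formulas of the form $\forall X\exists Y\varphi$, decide whether the first contains more true formulas than the second.

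\begin{proposition}[boundedly many layers]
\label{prop_theta}
For each fixed $\lambda\geq1$, deciding $\nm^{\w*}$ for knowledge bases with at most $\lambda$ layers is $\Theta_3^p$-complete. Deciding $\nm^{\sigma*}$ is $\Theta_3^p$-complete without a bound on the number of layers.
\end{proposition}

\begin{proof}
\emph{Membership.} Along a $<^\w_\R$-chain, the vector $(|\xi^k(\omega)|,\ldots,|\xi^0(\omega)|)$ increases lexicographically. So a chain has at most $(n+1)^\lambda$ worlds. A $<^\sigma_\R$-chain has at most $n+1$. For a formula $C$ and $j$ up to this bound, the statement $\rho^x(C)\geq j$ is in $\Pi_2^p$: compute $\mathit{OP}(\R)$ with an NP oracle, choose a model of $C$ universally, and ask the oracle for a chain of $j$ worlds below it. Binary search now determines both ranks in \eqref{eq_star}. Reaching the bound means that the rank is $\infty$.

\smallskip
\emph{Hardness.} Let the two lists be $\forall X_i\exists Y_i\,\varphi_i$ for $i\in I_1$ and for $i\in I_2$, with disjoint index sets and pairwise disjoint sets of variables. Let $I=I_1\cup I_2$ and $X=\bigcup_iX_i$. With new atoms $g$, $s$ and $z_i$, put $D=g\wedge\bigwedge_{i\in I}(z_i\vee\varphi_i)$. Let $\R$ consist of the conditionals $(\ol{DC}\,|\top)$, where $C$ is $\top$, an atom $z_i$, or a literal over $X$. A model of $\ol{g}$ verifies all of them. So there is one layer, and $\rho^\w=\rho^\sigma$.

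The worlds outside $\Omega_D$ falsify nothing and lie below all models of $D$. One model of $D$ is below another iff they agree on $X$ and the first makes a proper subset of the atoms $z_i$ true. For an assignment $\alpha$ to $X$, let $J(\alpha)$ be the set of all $i$ such that $\varphi_i$ is satisfiable under $\alpha$. Among the models $\omega$ of $D$ that extend $\alpha$, the set $\{i\mid\omega\models z_i\}$ ranges over exactly the supersets of $I\setminus J(\alpha)$ in $I$. For such a model, therefore,
\[
\rho^\w(\omega)=1+|\{i\in J(\alpha)\mid\omega\models z_i\}| .
\]
Let $Z_l=\bigwedge_{i\in I_l}z_i$. Then $\rho^\w(DZ_l)=1+\min_\alpha|J(\alpha)\cap I_l|$. As the $X_i$ are disjoint, this minimum is the number of true formulas in list $l$. The atom $s$ does not occur in $\R$. So $s$ is inferred from $D\wedge(\ol{s}Z_1\vee sZ_2)$ iff the first list contains more true formulas.
\qed
\end{proof}

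\section{System W Applied to Skeptical c-Inference}
\label{sec_wc}

The rank $\rho^\w(\omega)$ is the length of a chain in one fixed order. For $\rho^c$, Lemma~\ref{lem_rho}(iii) describes a game instead. One player picks a c-representation, the other moves to a world of smaller rank, and the first may then pick a new c-representation. We show that this game, which can last exponentially long, simulates an alternating machine. We begin with the upper bound.

\begin{lemma}
\label{lem_exp}
The OCF $\rho^c$ can be computed in exponential time.
\end{lemma}

\begin{proof}
Let $\omega\in U\subseteq\Omega$. Then $\omega\in\mu^c(U)$ iff, for some choice of worlds $v_r\in V_r$ for $r\in\R$, the linear system
\[
\eta\geq0,\qquad \kappa_\eta(v_r)+1\leq\kappa_\eta(f)\ \ (r\in\R,\ f\in F_r),\qquad \kappa_\eta(\omega)\leq\kappa_\eta(\omega')\ \ (\omega'\in U)
\]
has a rational solution. Indeed, multiplying a solution by a common denominator gives an integral one. There are at most $|\Omega|^n$ choices, and each system is solved by linear programming in time polynomial in $n$ and $|\Omega|$. Computing all sets $U_j$ takes at most $|\Omega|^2$ such tests.
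\qed
\end{proof}

By Cramer's rule, a solvable system of this form has an integral solution of bit size polynomial in $n$. So a c-representation refuting a query can be guessed and then checked with an NP oracle, which places a single round of c-inference in $\Pi_2^p$.

For the lower bound, we use that every language in EXPTIME is accepted by an alternating Turing machine with polynomial space \cite{CKS81}. We may assume that all computation paths halt and that each non-halting configuration has two successors. Fix such a machine and an input. We encode the configurations by \emph{positions} $q\in Q=\{0,1\}^m$, with $m$ polynomial in the input length. Let $q_{\mathrm{in}}$ be the initial configuration, and reserve a position $q_+$ that encodes no configuration. For $a\in\{0,1\}$, define
\[
S_a(q)=
\begin{cases}
\{\text{successor number $a$ of $q$}\} & \text{if $q$ is universal},\\
\{\text{both successors of $q$}\} & \text{if $q$ is existential},\\
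\{q\} & \text{if $q$ halts and accepts, or $q=q_+$},\\
\emptyset & \text{otherwise}.
\end{cases}
\]
Successors outside the space bound are omitted. With the usual encoding, the relation $q'\in S_a(q)$ is expressed by a formula computable in polynomial time. Put
\[
\mathit{Win}_0=Q,\qquad \mathit{Win}_{d+1}=\{q\mid S_0(q)\text{ and }S_1(q)\text{ both meet }\mathit{Win}_d\}.
\]
Consider a configuration reachable from $q_{\mathrm{in}}$ whose computation tree has height $h$. By induction on $h$, it lies in all sets $\mathit{Win}_d$ if its tree is accepting, and otherwise in none with $d>h$. No path repeats a configuration, so $h<T:=2^m-1$. Thus
\begin{equation}
\label{eq_win}
q_+\in\mathit{Win}_T,\qquad\text{and}\qquad q_{\mathrm{in}}\in\mathit{Win}_T \text{ iff the machine accepts.}
\end{equation}

We specify a knowledge base by saying which worlds verify and falsify each conditional. It contains a binary counter, in the spirit of the exponentially growing impacts used in \cite{KB20}. Put $\pi_0=1$, and $\pi_j=0$ for $j\geq1$. Then $\pi_j$ is the parity of every number whose lowest set bit is bit $j$.

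\begin{definition}[$\R_M$]
\label{def_rm}
The knowledge base $\R_M$ has the following conditionals:
\begin{itemize}
\item a \emph{feature} $\phi_{\pi,\tau}$ for each $\pi\in\{0,1\}$ and each consistent, possibly empty set $\tau$ of at most two literals over the $m$ bits of a position;
\item two \emph{switches} $s_0,s_1$, \emph{counters} $b_0,\ldots,b_{m-1}$, and a \emph{top conditional} $r_\top$.
\end{itemize}
Let $\Phi_\pi$ be the set of all $\phi_{\pi,\tau}$, and let $\Phi_\pi(q)$ be the set of those for which $q$ satisfies $\tau$. Table~\ref{tab_rm} lists the \emph{special} worlds and their behavior. All other worlds, of which there is at least one, verify the features and the switches and falsify nothing.
\end{definition}

\begin{table}[tb]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lcl}
\toprule
world & verifies & falsifies\\
\midrule
$v(j,a)$ & $b_j$ & $\{s_a,b_0,\ldots,b_{j-1}\}\cup\Phi_{1-\pi_j}$\\[2pt]
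$e(j,a,q,q')$ & -- & $\{s_a,b_j\}\cup\Phi_{\pi_j}(q)\cup\bigl(\Phi_{1-\pi_j}\setminus\Phi_{1-\pi_j}(q')\bigr)$\\[2pt]
$v_\top$ & $r_\top$ & all conditionals except $r_\top$\\[2pt]
node $[d,q]$ & -- & $\{r_\top\}\cup\{b_j\mid\text{bit $j$ of $d$ is set}\}\cup\Phi_{d\bmod 2}(q)$\\
\bottomrule
\end{tabular}
\medskip
\caption{The special worlds of $\R_M$. Here $0\leq j<m$, $a\in\{0,1\}$, $q\in Q$, $q'\in S_a(q)$, and $0\leq d\leq T$. We call $d$ the \emph{depth} of the node $[d,q]$.}
\label{tab_rm}
\end{table}

To realize this, take atoms for a tag naming a row of the table and for binary fields holding $j,a,d,q,q'$. Each special world is a single assignment, with unused fields set to zero, and one tag is left unused. The sets $V_r$ and $F_r$ are disjoint and are described by formulas of polynomial size. So $\R_M$ can be written down in polynomial time.

For impacts $\eta$, let $x_\pi(q)$ and $X_\pi$ be the total impacts of $\Phi_\pi(q)$ and $\Phi_\pi$, and put
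\[
\gamma_j=\eta(b_j)-\sum_{i<j}\eta(b_i),\qquad \Delta_j(q,q')=\gamma_j+x_{\pi_j}(q)-x_{1-\pi_j}(q').
\]
Let $j$ be the lowest set bit of $d\geq1$, and let $q'\in S_a(q)$. Table~\ref{tab_rm} gives
\begin{equation}
\label{eq_key}
\kappa_\eta(e(j,a,q,q'))-\kappa_\eta(v(j,a))=\Delta_j(q,q')=\kappa_\eta([d,q])-\kappa_\eta([d-1,q']).
\end{equation}
Through this identity, the acceptance of $m$ counters constrains the nodes at all $2^m$ depths.

\begin{lemma}
\label{lem_sound}
Let $\kappa=\kappa_\eta$ be a c-representation of $\R_M$. Then every node has a larger rank than every non-node. Moreover, for each $1\leq d\leq T$ there is an $a\in\{0,1\}$ such that $\kappa([d-1,q'])<\kappa([d,q])$ for all $q\in Q$ and $q'\in S_a(q)$.
\end{lemma}

\begin{proof}
As $\kappa$ accepts $r_\top$, every node has a larger rank than $v_\top$, which has the largest rank among the non-nodes. Let $j$ be the lowest set bit of $d$, and choose $a$ with $\eta(s_a)\leq\eta(s_{1-a})$. Then $v(j,a)$ has least rank among the two worlds that verify $b_j$. As $\kappa$ accepts $b_j$, the left-hand side of \eqref{eq_key} is positive for all $q$ and all $q'\in S_a(q)$.
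\qed
\end{proof}

Conversely, for any one node and either value of $a$, some c-representation places nothing else from the preceding depth below that node.

\begin{lemma}
\label{lem_complete}
For each node $[d,q]$ and each $a\in\{0,1\}$, there is a c-representation of $\R_M$ in which every node of smaller rank than $[d,q]$ either has depth at most $d-2$ or is of the form $[d-1,q']$ with $q'\in S_a(q)$. In particular, $\R_M$ is consistent.
\end{lemma}

\begin{proof}
Let $\pi=d\bmod2$. As a function of $u\in Q$, the Hamming distance from $u$ to a fixed position is a sum of $m$ indicator functions of literals. Since $|S_a(q)|\leq2$, multiplying out yields impacts in $\mathbb{N}_0$ for the features such that
\[
x_\pi(u)=m^2\dist(u,q),\qquad x_{1-\pi}(u)=\prod_{q'\in S_a(q)}\dist(u,q'),
\]
where the empty product is $1$, and such that $X_{1-\pi}\leq m^2\leq m^3=X_\pi$. Let $\Lambda=m^3+1$. Put $\eta(s_a)=1$ and $\eta(s_{1-a})=\Lambda+1$. Choose the impacts of the counters so that $\gamma_j=1$ if $\pi_j=\pi$, and $\gamma_j=\Lambda$ otherwise. Let $\eta(r_\top)$ exceed the sum of all other impacts.

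Every special world has positive rank, so the features and switches are accepted. The top conditional is accepted by the choice of its impact. For $b_j$, we show that each falsifying world has a larger rank than $v(j,a)$. There are three cases.
\begin{itemize}
\item[(i)] For $v_\top$ and the nodes, this follows from $\eta(b_j)\geq\gamma_j\geq1$ and the choice of $\eta(r_\top)$.

\item[(ii)] For $v(i,a')$ with $i>j$, the difference is at least $\eta(b_j)+X_{1-\pi_i}-X_{1-\pi_j}$. If $\pi_j=\pi$, then $X_{1-\pi_j}=\min\{X_0,X_1\}$. If not, then $\eta(b_j)\geq\Lambda>X_{1-\pi_j}$. Either way, the difference is positive.

\item[(iii)] For $e(j,a',u,u')$, the difference is $\eta(s_{a'})-\eta(s_a)+\Delta_j(u,u')$. If $a'\neq a$ or $\pi_j\neq\pi$, it is at least $\Lambda-m^3>0$. Otherwise it equals $1+x_\pi(u)-x_{1-\pi}(u')$. For $u\neq q$, we have $x_\pi(u)\geq m^2\geq x_{1-\pi}(u')$. For $u=q$, we have $u'\in S_a(q)$, and so $x_{1-\pi}(u')=0$. Again the difference is positive.
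\end{itemize}
So $\kappa_\eta$ is a c-representation.

A node $[d',u]$ has rank $\eta(r_\top)+\beta(d')+x_{d'\bmod2}(u)$, where $\beta(d')$ is the total impact of the counters it falsifies. Each increment $\beta(d')-\beta(d'-1)$ is some $\gamma_j$, so $\beta$ is increasing. The rank of $[d,q]$ is $\eta(r_\top)+\beta(d)$, so no node of depth at least $d$ has a smaller rank. If $d\geq1$, the lowest set bit $j$ of $d$ has $\pi_j=\pi$, and thus $\beta(d-1)=\beta(d)-1$. Hence $[d-1,u]$ has a smaller rank than $[d,q]$ iff $x_{1-\pi}(u)=0$, that is, iff $u\in S_a(q)$.
\qed
\end{proof}

\begin{proposition}[system W applied to c-inference is EXPTIME-complete]
\label{prop_exp}
Deciding $\nm^{c*}$ is EXPTIME-complete. In particular, it cannot be done in polynomial time.
\end{proposition}

\begin{proof}
Membership follows from Lemma~\ref{lem_exp} and \eqref{eq_star}. For hardness, consider $\R_M$, and let $g-1$ be the largest value of $\rho^c$ on a non-node. We claim that
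\begin{equation}
\label{eq_claim}
\rho^c([d,q])\leq g+d,\qquad\text{with equality iff } q\in\mathit{Win}_d .
\end{equation}
The proof is by induction on $d$, and each bound on $\rho^c([d,q])$ comes from Lemma~\ref{lem_rho}(iii).

Let $d=0$. By Lemma~\ref{lem_complete}, some c-representation has only non-nodes below $[0,q]$, so $\rho^c([0,q])\leq g$. By Lemma~\ref{lem_sound}, every c-representation has all non-nodes below it, so $\rho^c([0,q])>g-1$. As $\mathit{Win}_0=Q$, the claim holds.

Let $d\geq1$. In a c-representation from Lemma~\ref{lem_complete}, all worlds below $[d,q]$ have $\rho^c$-value at most $g+d-1$. This proves the inequality. If $q\notin\mathit{Win}_d$, apply the lemma with an $a$ such that $S_a(q)$ does not meet $\mathit{Win}_{d-1}$. All worlds below $[d,q]$ then have $\rho^c$-value at most $g+d-2$, so $\rho^c([d,q])\leq g+d-1$. If $q\in\mathit{Win}_d$, then both $S_0(q)$ and $S_1(q)$ meet $\mathit{Win}_{d-1}$. By Lemma~\ref{lem_sound}, every c-representation places some $[d-1,q']$ with $q'\in\mathit{Win}_{d-1}$ below $[d,q]$. That node has $\rho^c$-value $g+d-1$, so $\rho^c([d,q])>g+d-1$. This proves \eqref{eq_claim}.

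Let $B$ and $B_+$ be the complete conjunctions that describe $[T,q_{\mathrm{in}}]$ and $[T,q_+]$. By \eqref{eq_star}, \eqref{eq_win} and \eqref{eq_claim}, $B\vee B_+\nm^{c*}_{\R_M}B$ holds iff the machine rejects. Since EXPTIME is closed under complement, hardness follows. The last statement is a consequence of the time hierarchy theorem.
\qed
\end{proof}

Table~\ref{tab_summary} collects the results. By Proposition~\ref{prop_second}(i), they hold equally when system~Z is used in the second round.

\begin{table}[tb]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\toprule
first round & followed by system W & source\\
\midrule
system Z & unchanged, in $\Delta_2^p$ & Lemma~\ref{lem_rho}(i)\\
structural inference & $\Theta_3^p$-complete & Proposition~\ref{prop_theta}\\
system W, bounded layers & $\Theta_3^p$-complete & Proposition~\ref{prop_theta}\\
system W & PSPACE-complete, also for Horn & Proposition~\ref{prop_pspace}\\
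skeptical c-inference & EXPTIME-complete & Proposition~\ref{prop_exp}\\
\bottomrule
\end{tabular}
\medskip
\caption{Complexity of inference from the completion of a consistent knowledge base.}
\label{tab_summary}
\end{table}

\section{Conclusions and Future Work}
\label{sec_concl}

The completion given by system~W need not be stable, but it becomes so after one more application, where it is induced by the least ranking function that accepts it. Passing to the least ranking function, which is cheap for system~Z, leads to a PSPACE-complete problem for system~W and to an EXPTIME-complete one for skeptical c-inference. Komo and Beierle \cite{KB20} proposed system~W in part as a computationally simpler alternative to c-inference. Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, our results confirm such a difference for the rational closures of the two relations.

Two questions remain open. The knowledge base $\R_M$ is not Horn, and we do not know whether Proposition~\ref{prop_exp} holds in the Horn case. We have also added all conclusions of a round at once. If system~W inferences are added to the knowledge base one at a time, each addition may change the preferred structure, and it would be interesting to characterize the ranking functions in which this process can end.

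\end{document}
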